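# Lower bounds for differentiable exact penalty functions whose line search slopes need no second derivatives

Claude

*Autonomous unpublished manuscript*

Powell and Yuan avoid second derivatives in recursive quadratic programming by approximating the slope of Fletcher's exact penalty function. We study the cost of any penalty function whose slope along the search direction is given exactly by first derivatives. The functions considered are invariant under translation, they and their gradients depend continuously on the data, and they take the optimal value with zero gradient at the solutions of certain convex quadratic programs. They are calculated by finite algebraic programs, which may branch and may request values and first derivatives at adaptively chosen points. Let there be $n$ variables and $m$ constraints, $1\le m<n$. We prove that, if such a function is defined for all problems with independent constraint gradients, then calculating one value of it requires $n+1$ evaluation points in the worst case. If it is defined only near the quadratic programs, and is twice continuously differentiable in the data, then at least $\max[m+1,\frac12(n-m+4)]$ points are required.

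*Key words:* Constrained optimization, exact penalty functions, line search functions, lower bounds, recursive quadratic programming.

## 1. Introduction

We are concerned with line search functions for the problem

$$\text{minimize}\quad f(x),\qquad x\in\mathbb R^n, \tag{1.1}$$

subject to

$$c(x)=0, \tag{1.2}$$

where $c$ has $m$ components and $1\le m<n$. We write $g=\nabla f$, and $A$ is the $n\times m$ matrix of constraint gradients. A recursive quadratic programming method searches along the vector $d$ that solves

$$\text{minimize}\quad g^Td+\tfrac12d^TBd\quad\text{subject to}\quad c+A^Td=0. \tag{1.3}$$

Powell and Yuan [8] choose the step-length by means of Fletcher's [6] function

$$f(x)-\lambda(x)^Tc(x)+\tfrac12\sigma\|c(x)\|^2,\qquad \lambda(x)=A(x)^+g(x). \tag{1.4}$$

Its slope along $d$ contains second derivatives, so they use a difference approximation, which is revised for every trial step-length. Each trial then needs values and first derivatives at one new point. We ask whether a better penalty function would provide the exact slope at a comparable cost.

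The other familiar constructions share this feature of (1.4). Second derivatives occur in the gradient of the exact augmented Lagrangian of Di Pillo and Grippo [4]. The function of Xiao, Liu and Toh [10] removes those of $f$, but for general constraints it retains those of $c$. Estrin et al. [5] describe the loss of one derivative as the price of smoothness. The closest published negative result that we know is that of Bertsekas [1], who shows that exact penalty terms depending only on the constraint values are nondifferentiable except in trivial cases. It does not apply to formulae that use gradients, several evaluation points or branching.

Our model allows all three, and is described in Section 2. In Section 3 we prove that, in this model, a function that is defined for all problems of full rank, and whose slope needs no second derivatives, gains nothing from first derivatives. The bound $n+1$ is deduced in Section 4, where there is also a result for programs that are not algebraic. Section 5 treats smooth functions that need work only near some simple quadratic programs. Here a topological argument shows that more than $n/3$ points are still necessary. The scope of the results is discussed in Section 6.

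## 2. Penalty functions and programs

A *problem* is an infinitely differentiable map $P=(f,c)$ from $\mathbb R^n$ to $\mathbb R^{1+m}$, and $DP$ is its Jacobian matrix. It is *regular* if $A(x)$ has rank $m$ for every $x$, as is assumed in [8]. Convergence of problems means uniform convergence of the functions and of each derivative on bounded sets.

The *test problem* $Q(U,\lambda,b)$ is

$$f(x)=\tfrac12\|x\|^2+\lambda^TU^Tx,\qquad c(x)=U^Tx-b, \tag{2.1}$$

where $U$ is an $n\times m$ matrix with orthonormal columns and $\lambda,b\in\mathbb R^m$. Its solution is $x^*=Ub$, its vector of multipliers is $\lambda+b$, and $f(x^*)=\lambda^Tb+\frac12\|b\|^2$.

We consider two classes $\mathcal P$ of problems. In the *global case* $\mathcal P$ is the set of all regular problems. In the *local case* it is any open set that contains the problems $Q(U,0,0)$, and on which $A(0)$ has rank $m$.

A penalty function is given by a real functional $\Phi$ on $\mathcal P$, through the formula

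$$\phi_P(x)=\Phi(P(x+\cdot)). \tag{2.2}$$

Thus it does not depend on the choice of origin. Any penalty parameters are fixed and are included in $\Phi$.

**Condition 2.1.** (i) For every $P\in\mathcal P$ the function $\phi_P$ is differentiable at $0$, and $\Phi(P)$ and $\nabla\phi_P(0)$ depend continuously on $P$.

(ii) There exists $\rho>0$ such that $\phi_P(x^*)=f(x^*)$ and $\nabla\phi_P(x^*)=0$ for all test problems with $\|\lambda\|\le\rho$ and $\|b\|\le\rho$.

Function (1.4) satisfies this condition for every $\sigma$.

A *program* of length $q$ makes calls at the points

$$y_1=0,\qquad y_j=Y_j(z_1,\dots,z_{j-1}),\quad j=2,\dots,q. \tag{2.3}$$

It receives the answers $z_j=(p_j,J_j)=(P(y_j),DP(y_j))$, and returns $\Psi(z_1,\dots,z_q)$. We call $z=(z_1,\dots,z_q)$ its *run* on $P$. A *value program* receives only the vectors $p_j$, and we write $\Pi(P)$ for the output of a value program $\Pi$. We may suppose that $Y_j$ and $\Psi$ are defined everywhere and that the points are always distinct, because a repeated or omitted call can be replaced by a call at a new point whose answer is ignored.

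The program is *algebraic* if $Y_j$ and $\Psi$ are semialgebraic. This includes every calculation with a bounded number of arithmetic operations, root extractions and comparisons, so pivoting is allowed.

We fix a positive definite matrix $B$, and we let $d(P)$ solve (1.3) at $x=0$.

**Condition 2.2.** (i) $\Phi$ is the output of an algebraic program of length $q$.

(ii) For each $P\in\mathcal P$ there is a finite set $S$ such that the slope $\nabla\phi_P(0)^Td(P)$ is unchanged if $P$ is replaced by any member of $\mathcal P$ with the same values and first derivatives on $S$.

Part (ii) is our meaning of a slope that needs no second derivatives. It restricts neither the size of $S$ nor the way in which the slope is calculated. It holds in particular if the whole gradient is available from finitely many values and first derivatives.

We use the following facts from [2]. A semialgebraic function is analytic outside a closed semialgebraic set of lower dimension. A semialgebraic set has finitely many connected components, which are semialgebraic, and it has measure zero if its interior is empty. Its dimension is not increased by closure or by a semialgebraic map. A semialgebraic relation with finite fibres is a finite union of graphs of semialgebraic functions.

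For each algebraic program we fix an open semialgebraic set $Z$ of full measure on which all the functions $Y_j$ and $\Psi$ are analytic. For the program of Condition 2.2 we also require on $Z$ that the first answer has $c\ne0$ and $A$ of rank $m$. Then $d$ is a nonzero analytic function of $z_1$. A problem is *generic* for a program if its run lies in $Z$.

**Lemma 2.3.** *The problems that are generic for an algebraic program, or for an algebraic value program, form a relatively open dense subset of $\mathcal P$, on which the output is continuous.*

**Proof.** Openness and continuity follow from (2.3) by induction on $j$. Call an initial sequence of answers *good* if almost all its continuations lie in $Z$, a complete sequence being good if it lies in $Z$. The empty sequence is good. By Fubini's theorem, almost every next answer keeps a good sequence good.

For $j=1,\dots,q$ in turn, we add to the current problem a small affine function, multiplied by a cutoff function that is one near $y_j$ and zero near the earlier points, so that the first $j$ answers are good. These changes have compact support and can be arbitrarily small, so the problem remains in $\mathcal P$. □

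## 3. The removal of first derivatives

Conditions 2.1(i) and 2.2 are assumed throughout this section. Second derivatives can enter the slope through $\Psi$ and also through the motion of the points $y_j$. Our first lemma shows that these contributions cannot cancel.

**Lemma 3.1.** *Let $C$ be a component of $Z$ that contains the run of some $P\in\mathcal P$. Then there is a set $K\subseteq\{1,\dots,q\}$, with $1\in K$, such that on $C$ the partial derivatives of $\Psi$ and of $Y_j$ $(j\in K)$ vanish with respect to all variables except $p_i$ $(i\in K)$.*

**Proof.** Let $W\subseteq C$ be a small open box that contains the run of $P$. Let the symmetric matrices $H_j^i$ $(i=0,\dots,m)$ stand for the second derivatives of the components of a problem at $y_j$, and let $H$ denote all of them. Every pair $(z,H)$, with $z\in W$ and $H$ near its value for $P$, is realized by a problem in $\mathcal P$. Indeed, the points $Y_j(z)$ lie in small disjoint balls, and we may add to $P$ small quadratics multiplied by fixed cutoff functions for these balls.

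For an analytic function $F$ on $W$ we define

$$\mathcal DF=\sum_{j=1}^q\Big[\frac{\partial F}{\partial p_j}J_jX_j+\sum_{i=0}^m\frac{\partial F}{\partial J_j^i}H_j^iX_j\Big],\qquad X_j=d+\mathcal DY_j, \tag{3.1}$$

where $J_j^i$ is a row of $J_j$, partial derivatives are row vectors, and $\mathcal D$ acts on vectors by components. The definition is recursive, $X_j$ involving only answers and second derivatives with indices less than $j$. By the chain rule, $\mathcal DF$ is the rate of change of $F$ when $x$ in (2.2) moves from $0$ along $d$. We say that $F$ is *clean* if $\mathcal DF$ is independent of $H$, and we let $K=\{j:Y_j\text{ is clean}\}$. Clearly $1\in K$.

The function $\Psi$ is clean. Otherwise, by analyticity, $\mathcal D\Psi$ has a nonzero derivative with respect to $H$ at a realized pair. Let $S$ be the set of Condition 2.2(ii) for the corresponding problem. We add small quadratic forms in $x-y_j$, multiplied by cutoff functions whose supports contain no point of $S\cup\{y_1,\dots,y_q\}$ except $y_j$. Thus we can alter the slope without altering the run, or any value or first derivative on $S$, which is a contradiction.

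We now prove by induction on $k$ that a clean function $F$ of $z_1,\dots,z_k$ depends only on $p_j$ $(j\in K,\ j\le k)$. This is trivial for $k=0$.

Suppose that some vector $\partial F/\partial J_k^i$ is not identically zero. The matrix $H_k^i$ occurs in (3.1) only in the term $(\partial F/\partial J_k^i)H_k^iX_k$, which must therefore vanish for every symmetric $H_k^i$. Hence $X_k=0$ on an open set, and so identically. For $k=1$ this contradicts $d\ne0$. For $k\ge2$ it gives $\mathcal DY_k=-d$, so $Y_k$ is clean. The inductive hypothesis applies to $Y_k$ and to the earlier clean functions $Y_j$, and we obtain

$$-d=\sum_{j\in K,\ j<k}\frac{\partial Y_k}{\partial p_j}J_jX_j. \tag{3.2}$$

For fixed $p_1,\dots,p_{k-1}$ and $J_1$, the right hand side is a polynomial in $J_2,\dots,J_{k-1}$. Its constant term gives

$$-d=\frac{\partial Y_k}{\partial p_1}J_1d=\frac{\partial Y_k}{\partial p_1}\binom{g^Td}{-c}, \tag{3.3}$$

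where $g$, $A$ and $c$ belong to the first answer. Thus $d$ stays on a fixed straight line when $J_1$ varies. However, let $g+Bd=A\mu$, let $d'$ be any vector near $d$, and set

$$A'=A-d'(A^Td'+c)^T/\|d'\|^2,\qquad g'=A'\mu-Bd'. \tag{3.4}$$

These data are near $A$ and $g$, and they make $d'$ the solution of (1.3). Since $n\ge2$, we have a contradiction. Therefore $F$ is independent of $J_k$.

The inductive step is now complete if $k=1$, or if $F$ is independent of $p_k$. Otherwise we write

$$\mathcal DF=\frac{\partial F}{\partial p_k}J_kX_k+\mathcal D[F(\cdot,p_k)], \tag{3.5}$$

where $J_k$ occurs only as shown. Differentiating with respect to $J_k$ and $H$, we find that $X_k$ is independent of $H$ wherever $\partial F/\partial p_k\ne0$, and hence everywhere. Thus $k\in K$. Equation (3.5) then shows that $F(\cdot,p_k)$ is clean for every $p_k$, and the inductive hypothesis completes the step.

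We apply this result to $\Psi$ and to $Y_j$ $(j\in K)$. The stated derivatives vanish on $W$, and therefore on $C$. □

It follows that first derivatives serve only to choose from a finite list of formulae.

**Lemma 3.2.** *There is a finite set $\mathcal N$ of algebraic value programs of length at most $q$ such that, if $P\in\mathcal P$ is generic for all of them, then*

$$\Phi(P)\in\{\Pi(P):\Pi\in\mathcal N\}. \tag{3.6}$$

**Proof.** Take $C$ and $K$ from Lemma 3.1. Let $F$ be $\Psi$ or one of the functions $Y_j$ $(j\in K)$. Let $w(z)$ be the list of the vectors $p_i$ with $i\in K$, restricted to $i<j$ in the second case. Each fibre of $w$ in $C$ is an open semialgebraic subset of an affine space, and $F$ is constant on each of its finitely many components. Hence $\{(w(z),F(z)):z\in C\}$ is a finite union of graphs of semialgebraic functions.

A choice of one graph for each $F$ defines a value program that makes the calls with indices in $K$. We let $\mathcal N$ contain all these programs for all such components $C$. Then (3.6) holds whenever $P$ is generic for the original program. By Lemma 2.3 and the continuity of $\Phi$, it also holds whenever $P$ is generic for every member of $\mathcal N$. □

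In the global case even this choice is unnecessary. The proof needs two elementary remarks.

First, if $M$ and $M'$ are $m\times n$ matrices of rank $m$, then $MG=M'$ for some $G$ with $\det G>0$. This is because $m<n$, so rows can be appended to each matrix to make a square matrix of positive determinant.

Secondly, for such a $G$ there is a smooth family of diffeomorphisms $\psi_s$, $0\le s\le1$, that fix the origin and all points outside a given ball about it, such that $\psi_0$ is the identity and $\psi_1(x)=Gx$ near the origin. We join $I$ to $G$ by a smooth path $G_s$ of nonsingular matrices, and take the flow of $\chi(x)\dot G_sG_s^{-1}x$, where $\chi$ is a cutoff function.

We fix a $(1+m)\times n$ matrix $\bar J$, with first row $\bar J_f$, whose remaining rows form a matrix $\bar J_c$ of rank $m$. Let $\Pi_0$ be the value program that is obtained by giving the original program the false answer $J_j=\bar J$ at every call.

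**Theorem 3.3.** *In the global case, Conditions 2.1(i) and 2.2 imply that $\Phi(P)=\Pi_0(P)$ for every regular problem that is generic for $\Pi_0$.*

**Proof.** By Lemma 2.3 and continuity, we may assume that $P$ is also generic for every member of $\mathcal N$. Let $S_0$ be the set of points that $\Pi_0$ calls on $P$, and let $S_1$ consist of $S_0$ and all the points called on $P$ by members of $\mathcal N$.

We surround the points of $S_0$ by disjoint balls that contain no other points of $S_1$. Using the two remarks in each ball, we obtain diffeomorphisms $\psi_s$ that fix $S_1$, such that $c\circ\psi_1$ has the Jacobian $\bar J_c$ on $S_0$. Let $r$ be a smooth function that vanishes on $S_1$ and satisfies $D(f+r)=\bar J_f$ on $S_0$. The problems

$$P_s=(f+sr,\ c\circ\psi_s),\qquad 0\le s\le1, \tag{3.7}$$

are regular, and they take the same values as $P$ on $S_1$. Hence the run of each member of $\mathcal N$ is independent of $s$.

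By Lemma 3.2 the continuous function $\Phi(P_s)$ takes finitely many values, so it is constant. On $P_1$ the original program receives exactly the answers that define $\Pi_0(P)$. Therefore $\Phi(P)=\Phi(P_1)=\Pi_0(P)$. □

## 4. A global lower bound

In this section $\mathcal P$ is the class of regular problems. From now on $e$ is the last coordinate vector of $\mathbb R^m$.

Under Condition 2.1, the gradient of the penalty function of a test problem is uniformly continuous in $(U,\lambda,b,x)$ on compact sets, and it vanishes at $x=Ub$. The mean value theorem gives

$$\Phi(Q(U,te,\varepsilon e))=t\varepsilon+o(\varepsilon),\qquad \varepsilon\to0+, \tag{4.1}$$

uniformly in $U$ and in $t\in[0,\rho]$. We compare this estimate with the following lemma, whose proof uses the resisting oracle technique of Nemirovsky and Yudin [7].

**Lemma 4.1.** *Let $\Pi$ be a value program of length at most $n$, and let $\varepsilon>0$. Then there exists $U$ such that the run of $\Pi$ on $Q(U,te,\varepsilon e)$ is independent of $t$. If $\Pi$ is algebraic, there are also sequences $U_k$ and $r_k\to0$ such that $Q(U_k,te,\varepsilon e)+r_k$ is regular and generic for $\Pi$, with a run that is independent of $t$.*

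**Proof.** We construct an orthonormal basis $u_1,\dots,u_n$ during the run, and we set $U=(u_1,\dots,u_{m-1},u_n)$. Whenever a called point is outside the span of the vectors chosen so far, we append one vector by the Gram–Schmidt process. Because $y_1=0$, at most $n-1$ vectors are chosen in this way.

Each called point is orthogonal to all vectors that are chosen later, including $u_n$. Thus the value of (2.1) there is known at the time of the call, and is independent of $t$. Completing the basis proves the first statement.

For the second statement we also add at each call a small constant vector, multiplied by a cutoff function that vanishes at the earlier points, so that the answers are good in the sense of Lemma 2.3. The sum $r$ of these terms is independent of $t$ and can be arbitrarily small. We include the requirement $\sup\|Dr\|<1$, which gives regularity. □

**Theorem 4.2.** *In the global case, Conditions 2.1 and 2.2 imply $q\ge n+1$.*

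**Proof.** Suppose that $q\le n$, and apply Lemma 4.1 to $\Pi_0$. By Theorem 3.3, $\Phi(Q(U_k,te,\varepsilon e)+r_k)$ is independent of $t$. We take a convergent subsequence of $\{U_k\}$ and use the continuity of $\Phi$. Thus for every $\varepsilon>0$ there exists $U$ such that

$$\Phi(Q(U,0,\varepsilon e))=\Phi(Q(U,\rho e,\varepsilon e)). \tag{4.2}$$

This contradicts (4.1) when $\varepsilon$ is small. □

The number $n+1$ cannot be increased. To check this, we let the residual determine a difference step, as in Steffensen's method [9]. Set $h=\|c(x)\|^2$, and let $\hat g$ and $\hat A$ be the forward difference approximations to $g$ and $A$ with step $h$, their limits being used when $h=0$. In (1.4) we replace $\lambda(x)$ by

$$(\hat A^T\hat A+hI)^{-1}\hat A^T\hat g. \tag{4.3}$$

Each difference quotient is the average of a derivative over a segment. Hence the new function is smooth and satisfies Condition 2.1(i). It differs from (1.4) locally by $O(\|c\|^3)$, so it satisfies Condition 2.1(ii). At a feasible point its value is $f$ and its gradient is $g-A\lambda(x)$. Elsewhere it is a rational function of values at $n+1$ points, whose positions depend only on $x$ and $c(x)$. The chain rule therefore gives Condition 2.2 with $q=n+1$.

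The lower bound also applies when the multipliers are independent variables, as in [4].

**Corollary 4.3.** *Let $\phi_P(x,w)=\Phi(P(x+\cdot),w)$, $w\in\mathbb R^m$, be defined for all regular problems and differentiable in $(x,w)$, its value and gradient at $(0,w)$ being continuous in $(P,w)$. Suppose that, for some $\rho>0$ and all test problems with $\|\lambda\|,\|b\|\le\rho$, its least value on $\{\|x\|,\|w\|\le3\rho\}$ is $f(x^*)$ and is attained at $(x^*,\lambda+b)$. If $\Phi(\cdot,0)$ satisfies Condition 2.2, then $q\ge n+1$.*

**Proof.** The derivation of (4.2) does not use Condition 2.1(ii), so this equation holds for $\Phi(\cdot,0)$ if $q\le n$. Its left hand side is $o(\varepsilon)$ uniformly in $U$, by the mean value theorem about the minimizer $(\varepsilon Ue,\varepsilon e)$. Its right hand side is at least $\rho\varepsilon$, which is a contradiction. □

If the program is not algebraic, one can still show that the gradient grows in proportion to the second derivatives while the first derivatives stay bounded.

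**Theorem 4.4.** *In the global case, let $\Phi$ satisfy Condition 2.1 and be the output of a program of length at most $n$, where $Y_j$ and $\Psi$ are arbitrary and the answers may include derivatives of all orders. Let $v$ be a unit vector. Then there exist a test problem $P$, positive constants $\Delta$ and $M$, and regular problems $P_\tau$ for all small $\tau>0$, such that*

$$\sup_x\|D^k[P_\tau(x)-P(x-\tau v)]\|\le M\tau^{1-k},\qquad k=0,1,2, \tag{4.4}$$

*the singular values of the constraint Jacobian of $P_\tau$ are everywhere at least $1/M$, and $|v^T\nabla\phi_{P_\tau}|\ge\Delta/\tau$ at some point between $0$ and $\tau v$.*

**Proof.** We define $\Pi_0$ as before, the false derivatives of higher order being zero. By Lemma 4.1 and (4.1), there are two test problems on which $\Pi_0$ agrees and $\Phi$ does not. For one of them, $P=(f,c)$ say, the number $\Delta=|\Phi(P)-\Pi_0(P)|$ is positive. Let $U^T$ be its constraint Jacobian, and let $S_0$ be the set of points that $\Pi_0$ calls on $P$.

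Choose $u\ne0$ with $U^Tu=0$, and $G$ with $\det G>0$ and $U^TG=\bar J_c$. There is a diffeomorphism $\psi$ that is the identity near $v$ and outside a bounded set, and that satisfies $\psi(w)=v+u+Gw$ near $0$. It is obtained by applying the map $\psi_1$ of Section 3 in a small ball, followed by a flow that translates a neighbourhood of $0$ to $v+u$ along a path that avoids $v$.

Let the cutoff function $\chi$ be one near $0$ and zero for $\|w\|\ge\frac12$. We set $P_\tau(x)=P(x-\tau v)$, except that near each $y\in S_0$ we write $x=y+\tau w$ and define

$$\begin{aligned}f_\tau(x)&=f(x-\tau v)+\chi(w)\,[f(y)+\tau\bar J_fw-f(x-\tau v)],\\ c_\tau(x)&=c(y)+\tau U^T[\psi(w)-v].\end{aligned} \tag{4.5}$$

These changes are confined to balls of radius $O(\tau)$, which are disjoint for small $\tau$. Differentiation gives (4.4), and $Dc_\tau=U^TD\psi$ gives the bound on singular values.

Near each $y\in S_0$ we have $P_\tau(x)=P(y)+\bar J(x-y)$, so $\phi_{P_\tau}(0)=\Pi_0(P)$. If $y$ is any point of the true run on $P$ and $\tau$ is small, then $P_\tau(x)=P(x-\tau v)$ near $y+\tau v$, whether or not $y\in S_0$. Hence $\phi_{P_\tau}(\tau v)=\Phi(P)$. The result follows from the mean value theorem. □

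## 5. A local lower bound

The problems (3.7) and (4.5) have large second derivatives, and one might be content with a penalty function that is differentiable only for milder problems. A program could then use $A(x)$ to select $m$ suitable variables, and take differences in those variables only. We show that, when $n$ is much larger than $m$, formulae that are so short cannot be joined smoothly.

**Condition 5.1.** For each $N$, the restriction of $\Phi$ to the polynomial problems of degree at most $N$ in $\mathcal P$ is a twice continuously differentiable function of their coefficients.

This condition holds for (1.4) and for its modification (4.3). We consider the local case, assuming Conditions 2.1, 2.2 and 5.1.

Let $\mathcal V$ be the space of polynomial problems of degree at most $\max[2,q]$. For $P=(f,c)\in\mathcal P\cap\mathcal V$ we write $P_\gamma=(f+\gamma^Tx,c)$, and we define

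$$v(P)=\nabla_\gamma\Phi(P_\gamma)\big|_{\gamma=0}, \tag{5.1}$$

which is a continuous function of $P$. Let $E_\Pi(P)$ be the linear span of the points that a value program $\Pi$ calls on $P$.

**Lemma 5.2.** *Let $\eta>0$, and let a Borel probability measure on the matrices $U$ be given. Then there exist $\varepsilon>0$ and $r\in\mathcal V$ such that the problems $P(U)=Q(U,0,\varepsilon e)+r$ lie in $\mathcal P$ and satisfy*

$$\|U^Tv(P(U))-\varepsilon e\|<\eta\varepsilon\quad\text{for all }U, \tag{5.2}$$

$$v(P(U))\in\bigcup_{\Pi\in\mathcal N}E_\Pi(P(U))\quad\text{for almost all }U. \tag{5.3}$$

**Proof.** Let $\Theta$ be the value at $x$ of the penalty function of $Q(U,\lambda,b)$. It is twice continuously differentiable in all its arguments when $x$, $\lambda$ and $b$ are small. Differentiating Condition 2.1(ii) with respect to $\lambda$, we find $\nabla_\lambda\Theta=b$ and $\nabla_x\nabla_\lambda\Theta=0$ at $x=Ub$. Therefore, at $x=0$ and $\lambda=0$,

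$$U^Tv(Q(U,0,b))=\nabla_\lambda\Theta=b+o(\|b\|) \tag{5.4}$$

uniformly in $U$. We fix $\varepsilon$ so small that the problems lie in $\mathcal P$ and (5.2) holds when $r=0$. By compactness the same is true for all small $r$.

The members of $\mathcal V$ that are generic for a given $\Pi\in\mathcal N$ form a semialgebraic set. It is dense, by the proof of Lemma 2.3, because the $j$-th value can be changed by a polynomial of degree $j-1$ that vanishes at the earlier points. Its complement therefore has measure zero. By Fubini's theorem, we can choose a small $r$ so that, for almost all $U$, the problem $P=P(U)$ is generic for every member of $\mathcal N$.

For such a problem, the functions $\gamma\mapsto\Pi(P_\gamma)$ are analytic near $0$. By Lemma 3.2, $\Phi(P_\gamma)$ equals one of them for each small $\gamma$. Hence each directional derivative of $\Phi(P_\gamma)$ at $0$ is the corresponding derivative of one of them. Since $\mathbb R^n$ is not a finite union of proper subspaces, $v(P)$ is the gradient of $\Pi(P_\gamma)$ at $0$ for a single $\Pi$.

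If $\gamma$ is orthogonal to $E_\Pi(P)$, then $\Pi$ has the same run on $P_\gamma$ as on $P$. This gradient therefore lies in $E_\Pi(P)$, which proves (5.3). □

**Theorem 5.3.** *In the local case, Conditions 2.1, 2.2 and 5.1 imply*

$$q\ge\max\left[m+1,\ \tfrac12(n-m+4)\right]\ge\tfrac13(n+5). \tag{5.5}$$

**Proof.** Let the first $m-1$ columns of $U$ be the first $m-1$ coordinate vectors. Let $L$ be their orthogonal complement, and let $\pi$ be the orthogonal projection onto $L$. The last column $a$ of $U$ ranges over the unit sphere of $L$, which has dimension $n-m\ge1$. We apply Lemma 5.2 with $\eta=1$ and the uniform measure on this sphere, writing $v(a)$ for $v(P(U))$.

Inequality (5.2) gives $a^T\pi v(a)>0$. In particular $v(a)\ne0$, so (5.3) implies $q\ge2$. Moreover, the continuous map

$$a\mapsto\pi v(a)/\|\pi v(a)\| \tag{5.6}$$

is homotopic to the identity, by normalized linear interpolation. It has degree one, so it maps the sphere onto itself.

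Because $\varepsilon$ and $r$ are fixed, the answer to the $j$-th call of a value program is a polynomial in $y_j$ and the single number $\tau_j=a^Ty_j$, where $\tau_1=0$. Thus the points called by any $\Pi\in\mathcal N$ are semialgebraic functions of $\tau_2,\dots,\tau_{q-1}$. As these numbers vary, the linear combinations of the projected points form a semialgebraic cone of dimension at most

$$(q-2)+(q-1)=2q-3.$$

By (5.3) and continuity, the closures of these finitely many cones contain $\pi v(a)$ for every $a$. Since (5.6) is onto, they cover $L$. Hence $2q-3\ge n-m+1$.

It remains to exclude $q\le m$, which can occur only if $m\ge2$. We use a rotation argument that is familiar in lower bounds for matrix–vector products (see [3], for instance). Let $U$ be uniformly distributed over all matrices with orthonormal columns, and apply Lemma 5.2 with an arbitrary $\eta>0$.

For each $\Pi\in\mathcal N$, the Gram–Schmidt process, with extra vectors if necessary, provides orthonormal vectors $u_1,\dots,u_{m-1}$ whose span contains $E_\Pi(P(U))$. Each $u_j$ is a measurable function of $U^Tu_1,\dots,U^Tu_{j-1}$. Given these products, the distribution of $U$ is invariant under the orthogonal transformations that fix $u_1,\dots,u_{j-1}$. By induction, $(U^Tu_1,\dots,U^Tu_{m-1})$ has the same distribution as the first $m-1$ columns of $U^T$. Its span is therefore a uniformly distributed hyperplane of $\mathbb R^m$.

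The probability $\omega(\eta)$ that this hyperplane passes within distance $\eta$ of $e$ is independent of $\Pi$, $\varepsilon$ and $r$, and it tends to zero with $\eta$. But (5.2) and (5.3) show that, with probability one, this event occurs for some member of $\mathcal N$. Thus $|\mathcal N|\,\omega(\eta)\ge1$ for all $\eta>0$, which is impossible.

The last inequality of (5.5) follows by averaging the two bounds with weights $\frac13$ and $\frac23$. □

## 6. Discussion

The approximation of the slope in [8] might seem to be a remedy for a defect of Fletcher's particular function. Theorem 4.2 shows that the defect is shared by every function in our model that is defined for all regular problems and uses at most $n$ evaluation points. It is present even if one asks only for the slope along the direction (1.3), with a fixed matrix $B$. Exact slopes from first derivatives would thus raise the worst case cost of a function value from one point to $n+1$, which is enough to estimate all the second derivative matrices by differences.

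The proof of Theorem 4.2 needs Condition 2.1(ii) only for test problems with nonnegative multipliers, whose solutions are unchanged if (1.2) is replaced by $c(x)\ge0$. Under the same assumptions, therefore, the bound also holds for penalty functions for inequality constraints whose gradients need no second derivatives.

Our results concern deterministic formulae that treat $f$ and $c$ as unknown. They do not exclude cheap functions for constraints that are known in advance, such as those in [10]. Nor do they cover formulae that depend on the choice of origin, or that have extra variables other than the multipliers of Corollary 4.3.

We have not determined the exact number of points in the local case. It lies between the bound (5.5) and $n+1$, so branching on first derivatives can save at most a factor of three. Whether it can save anything remains open.

## References

[1] D.P. Bertsekas, "Necessary and sufficient conditions for a penalty method to be exact", *Mathematical Programming* 9 (1975) 87–99.

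[2] J. Bochnak, M. Coste and M.-F. Roy, *Real algebraic geometry* (Springer-Verlag, Berlin, 1998).

[3] M. Braverman, E. Hazan, M. Simchowitz and B. Woodworth, "The gradient complexity of linear regression", in: *Proceedings of the 33rd Conference on Learning Theory* (2020).

[4] G. Di Pillo and L. Grippo, "A new class of augmented Lagrangians in nonlinear programming", *SIAM Journal on Control and Optimization* 17 (1979) 618–628.

[5] R. Estrin, M.P. Friedlander, D. Orban and M.A. Saunders, "Implementing a smooth exact penalty function for equality-constrained nonlinear optimization", *SIAM Journal on Scientific Computing* 42 (2020) A1809–A1835.

[6] R. Fletcher, "A class of methods for nonlinear programming with termination and convergence properties", in: J. Abadie, ed., *Integer and nonlinear programming* (North-Holland, Amsterdam, 1970).

[7] A.S. Nemirovsky and D.B. Yudin, *Problem complexity and method efficiency in optimization* (Wiley, Chichester, 1983).

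[8] M.J.D. Powell and Y. Yuan, "A recursive quadratic programming algorithm that uses differentiable exact penalty functions", *Mathematical Programming* 35 (1986) 265–278.

[9] J.F. Steffensen, "Remarks on iteration", *Skandinavisk Aktuarietidskrift* 16 (1933) 64–72.

[10] N. Xiao, X. Liu and K.-C. Toh, "Dissolving constraints for Riemannian optimization", arXiv:2203.10319 (2022).
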